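\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{The beltway problem over $\O(3)$ for supports of positive volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beltway problem over an orthogonal group asks for a sparse signal with a prescribed autocorrelation over the group. The known uniqueness theorems for sparse signals concern finitely many point masses or sparsity in a generic basis. We treat functions on $\R^3$ with an arbitrary compact support $K$ and generic values. We prove that every signal with the same autocorrelation over $\O(3)$ has a support of at least the same volume. The given function is the only minimizer, up to sign and orthogonal transformations, if and only if at most two orthogonal transformations preserve $K$. The support is not assumed known, the signal may change sign, and $K$ may fill an arbitrarily large fraction of a ball. As a consequence, a generic structure of known volume can be estimated from $\omega(\sigma^4)$ cryo-electron microscopy images. We also show that almost every star-shaped body is determined, among all bounded measurable sets, by its autocorrelation. The proofs rest on a rigidity theorem for orthogonal operators that commute with the Laplacian of the two-sphere.
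\end{abstract}

\section{Introduction}

In the classical beltway problem, a finite subset of the circle is to be found from its unlabeled distances~\cite{SSL}. Equivalently, a sparse signal is to be found from its periodic autocorrelation. Bendory, Edidin and Mickelin~\cite{BEM} replaced the rotations of the circle by the group $\O(n)$. For $n=3$, the resulting autocorrelation is the second moment of cryo-electron microscopy (cryo-EM). It determines a signal only up to one unknown orthogonal matrix for each degree of spherical harmonics~\cite{Kam,BZS}. The question is when sparsity removes this ambiguity.

\paragraph{Existing uniqueness results}
A finite sum of point masses is determined if the points have distinct magnitudes~\cite{BKKMS,BEM}. The same holds if no two pairs of points are related by an orthogonal transformation and the products of the weights are distinct~\cite{BEM}. Edidin and Suresh~\cite{ES} proved a conjecture of~\cite{BEM} on generic binary signals whose points lie on a sphere. For band-limited functions, uniqueness is known under sparsity in a generic basis~\cite{BE24}, and for low-dimensional semi-algebraic priors in general position~\cite{BDES}. These theorems do not apply to a prescribed notion of sparsity, such as occupying little space. Other results change the experiment, using non-uniform rotations~\cite{BEKKS} or two data sets~\cite{KMSX}. Spatial constraints have been used numerically~\cite{HZDZ}.

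\paragraph{Supports with collisions}
The density of a molecule occupies a solid region. Such a region is very far from being collision-free in the sense of~\cite{BEM}, since a continuum of its points share each magnitude. Its shape is unknown, but its volume can be estimated from the molecular weight. Crystallographers use this information in solvent flattening~\cite{Wang}. It is observed in~\cite{BEM} that, once collisions are allowed, even the size of the support may be impossible to read from the autocorrelation. We show that for generic values on a solid support, this size is the smallest one compatible with the data, and we determine exactly when the minimizer is unique.

\paragraph{Main contributions}
Theorems~\ref{thm.main} and~\ref{thm.generic} settle the uniqueness question for every solid support in $\R^3$ and almost every choice of values. The only obstruction is symmetry of the support. In particular, there is no analog of the limit that arises over cyclic groups, where a count of equations confines the support to about half of the entries~\cite{BE20}. Corollary~\ref{cor.cryo} gives the consequence for cryo-EM. Section~\ref{sec.binary} treats binary signals, for which the shape is generic rather than the values.

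The main tool is Proposition~\ref{prop.rigid}, a rigidity statement for the unknown orthogonal matrices. Like the results on point masses, our theorems use the autocorrelation at all resolutions. We do not obtain a stability rate or an efficient algorithm.

\section{The beltway problem for solid supports}

\subsection{Problem formulation}
A \emph{signal} is a compactly supported finite signed measure on $\R^3$. This includes compactly supported integrable functions, as well as the $\delta$-functions $\sum_iw_i\delta_{t_i}$ of~\cite{BEM}. The autocorrelation, or second moment, of a signal $x$ is the measure
\[
m_2(x)=\int_{\O(3)}(g\cdot x)\otimes(g\cdot x)\,dg
\]
on $(\R^3)^2$. The signals $\pm g\cdot x$ all have the same second moment, and we call them \emph{equivalent} to $x$.

Supports are always closed. We write $|A|$ for the volume of a subset of $\R^3$, or the area of a subset of the unit sphere $S$. A nonempty compact set $K$ is \emph{solid} if every ball centered at a point of $K$ meets $K$ in positive volume. These are exactly the supports of nonzero signals that are functions. The symmetry group of $K$ is
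\[
G(K)=\{g\in\O(3):gK=K\}.
\]

\begin{definition}
A function $x$ is \emph{determined by sparsity} if every signal $y$ with $m_2(y)=m_2(x)$ and $|\supp y|\le|\supp x|$ is equivalent to $x$.
\end{definition}

To give a meaning to ``almost every'', fix an integer $\alpha\ge4$ and a constant $c>0$. Let $\Phi$ be the centered stationary Gaussian field on $\R^3$ with spectral density $c(1+\|\xi\|^2)^{-\alpha}$. This is a Mat\'ern field, and its sample paths are of class $C^{\alpha-2}$. We add $\Phi$ to an arbitrary signal, in the spirit of prevalence~\cite{HSY}. The perturbation may be as small as we wish and have as many derivatives as we wish.

\subsection{Motivation: Single-particle cryo-electron microscopy}
In the basic model of cryo-EM one observes
\begin{equation}\label{eq.cryo}
Y_i=\Pi(g_i\cdot x)+\sigma W_i,\qquad i=1,\dots,N.
\end{equation}
Here $\Pi$ integrates along the vertical axis, the $g_i$ are uniform in $\SO(3)$, the $W_i$ are white noises on $\R^2$, and all of these are independent. The second moment of the images carries the same information as $m_2(x)$~\cite{Kam,BE24,BBE}. At high noise, estimating a moment of order $d$ takes on the order of $\sigma^{2d}$ images, and without a prior one needs $d\ge3$~\cite{Ban}. A prior that makes the second moment sufficient therefore saves a factor of $\sigma^2$.

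\section{Main results}

For $z\ne0$ put $\hat z=z/\|z\|$. Given a signal $x$ and $\varphi\in C_c(0,\infty)$, define a measure $x_\varphi$ on $S$ by
\[
\langle x_\varphi,h\rangle=\int\varphi(\|z\|)\,h(\hat z)\,dx(z).
\]

\begin{definition}
A signal $x$ is \emph{radially resolved at} $t\neq0$ if, for every open interval $I\subset(0,\infty)$ containing $\|t\|$ and every $h\in C^\infty(S)$,
\[
\langle x_\varphi,h\rangle=0\ \text{ for all }\varphi\in C_c(I)\quad\Longrightarrow\quad h(\hat t)=0 .
\]
It is \emph{radially resolved} if this holds at every nonzero point of its support.
\end{definition}

A $\delta$-function is radially resolved exactly when its points have distinct magnitudes. Thus the definition extends the radially collision-free condition of~\cite{BEM}.

For a finite group $G\subset\O(3)$, an element $a=\sum_gc_gg$ of the group algebra $\R[G]$ acts on signals by linearity. We put $a^*=\sum_gc_gg^{-1}$.

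\begin{theorem}\label{thm.main}
Let $x$ be a nonzero, radially resolved, integrable function with compact support $K$.
\begin{enumerate}
\item Every signal $y$ with $m_2(y)=m_2(x)$ satisfies $|\supp y|\ge|K|$.
\item If $G(K)$ is finite, the signals attaining equality are exactly the signals $g\cdot a\cdot x$, where $g\in\O(3)$, $a\in\R[G(K)]$ and $a^*a=1$.
\item The function $x$ is determined by sparsity if and only if $G(K)$ has at most two elements.
\end{enumerate}
\end{theorem}

The hypothesis places no restriction on the support.

\begin{theorem}\label{thm.generic}
Let $K$ be any solid set and let $x_0$ be any integrable function. Almost surely, $x=\one_K(x_0+\Phi)$ has support $K$ and is radially resolved.
\end{theorem}

\begin{example}
Remove a small open ball from the interior of the unit ball. The remaining set has an axis of symmetry, so generic signals on it are not determined by sparsity. Now remove a second small ball, disjoint from the first and of a different size, with its center off that axis. The symmetry group drops to order two, and almost every signal on the new set is determined by sparsity. This holds however small the two cavities are.
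\end{example}

For the application, let $\mathcal X(v,R)$ be the set of signals of total variation at most $R$, supported in $\{\|z\|\le R\}$, such that the open $t$-neighborhood of the support has volume at most $v+Rt$ for all $0<t\le1$. A function whose support $K$ has Lipschitz boundary lies in $\mathcal X(|K|,R)$ for large $R$. We measure errors in the bounded-Lipschitz metric, which metrizes weak convergence on this set.

\begin{corollary}\label{cor.cryo}
Let $x\in\mathcal X(|K|,R)$ be as in Theorem~\ref{thm.main}, and suppose that $G(K)$ has at most two elements. There is an estimator, using only $|K|$, $R$, $\sigma$ and the images~\eqref{eq.cryo}, whose distance to the equivalence class of $x$ tends to zero in probability whenever $\sigma\ge1$ and $N/\sigma^4\to\infty$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm.main}}
Let $V_\ell$ be the space of real spherical harmonics of degree $\ell$, and let $P_\ell$ be the projection onto it. Let $\mathcal O$ be the group of orthogonal operators on $L^2(S)$ that preserve every $V_\ell$. Such an operator commutes with the Laplacian $\Delta$. It preserves polynomials, Sobolev spaces and $C^\infty(S)$. By the Funk--Hecke formula, it also commutes with every zonal convolution
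\[
(T_\zeta h)(e)=\int_S\zeta(e\cdot\omega)h(\omega)\,d\omega .
\]
The first lemma is Kam's description of the ambiguity~\cite{Kam,BE24}.

\begin{lemma}\label{lem.kam}
Let $x$ and $y$ be signals with no mass at the origin. Then $m_2(x)=m_2(y)$ if and only if there is $U\in\mathcal O$ such that
\begin{equation}\label{eq.U}
\langle y_\varphi,\eta\rangle=\langle x_\varphi,U^*\eta\rangle\qquad\text{for all }\varphi\in C_c(0,\infty),\ \eta\in C^\infty(S).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_\ell$ be the zonal kernel of $P_\ell$. The integral of $\varphi(\|z\|)\psi(\|w\|)Z_\ell(\hat z\cdot\hat w)$ against $m_2(x)$ is $\langle P_\ell x_\varphi,P_\ell x_\psi\rangle$. These integrands span a dense subspace of the invariant functions in $C_0((\R^3\setminus\{0\})^2)$. So the second moments agree if and only if, for each $\ell$, the families $(P_\ell x_\varphi)_\varphi$ and $(P_\ell y_\varphi)_\varphi$ have the same inner products. This means that they differ by an orthogonal map of $V_\ell$. That is equivalent to~\eqref{eq.U}, because the harmonic expansion of a smooth function converges uniformly.
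\end{proof}

We identify a bounded function on $S$ with the operator of multiplication by it. For measurable $A\subset S$, let $L^2(A)$ be the space of functions vanishing outside $A$. Let $d$ be the geodesic distance, and put $d_A=d(\cdot,\supp\one_A)$ when $|A|>0$.

Part~(2) of the next lemma is a form of the boundary control method of Belishev and Kurylev~\cite{BK}. Its proof borrows the differentiation device from Helgason's proof of the support theorem~\cite{Hel}.

\begin{lemma}\label{lem.support}
Let $U\in\mathcal O$ and let $A,\tilde A\subset S$ be measurable.
\begin{enumerate}
\item If $UL^2(A)\subset L^2(\tilde A)$, then $|A|\le|\tilde A|$. In case of equality, $U\one_AU^*=\one_{\tilde A}$.
\item If $U\one_AU^*=\one_{\tilde A}$ and $|A|>0$, then $Ud_AU^*=d_{\tilde A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operator $T=\one_{\tilde A}-U\one_AU^*$ is an orthogonal projection. The squares of an orthonormal basis of $V_\ell$ sum to the constant $(2\ell+1)/4\pi$. Since $U$ preserves $V_\ell$,
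\[
0\le\operatorname{tr}(P_\ell TP_\ell)=\frac{2\ell+1}{4\pi}\bigl(|\tilde A|-|A|\bigr).
\]
If the areas agree, then $TP_\ell=0$ for every $\ell$, so $T=0$.

(2) Fix $0<t<\pi$. Let $\eta\in L^2(S)$ vanish on $\{d_{\tilde A}<t\}$, and put $h=U^*\eta$. Call $\zeta\in C^\infty(\R)$ admissible if it vanishes on $(-\infty,c]$ for some $c>\cos t$. For such $\zeta$, the function $T_\zeta\eta$ vanishes almost everywhere on $\tilde A$. Hence the continuous function $T_\zeta h=U^*T_\zeta\eta$ vanishes on $A_0=\supp\one_A$.

The function $\zeta(\lambda\,\cdot)$ is admissible for all $\lambda$ in an open interval $I\ni1$. Therefore the smooth function
\[
w(a)=\int_S\zeta(a\cdot\omega)h(\omega)\,d\omega,\qquad a\in\R^3,
\]
vanishes on $Z=\{\lambda e:\lambda\in I,\ e\in A_0\}$. The gradient of a smooth function vanishes almost everywhere on its zero set, and every neighborhood of a point of $Z$ meets $Z$ in positive volume. So $\nabla w$ vanishes on $Z$, and by induction so do all derivatives of $w$. Thus
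\[
\int_Sp(\omega)\,\zeta^{(j)}(e\cdot\omega)\,h(\omega)\,d\omega=0
\]
for every $e\in A_0$ and every monomial $p$ of degree $j$.

Every admissible function is the $j$th derivative of an admissible function. It follows that $\zeta(e\cdot\omega)h(\omega)$ is orthogonal to all polynomials, for all admissible $\zeta$ and all $e\in A_0$. Hence $h$ vanishes on $\{d_A<t\}$. The same argument applies with $A$ and $\tilde A$ exchanged, so $U\one_{\{d_A\ge t\}}U^*=\one_{\{d_{\tilde A}\ge t\}}$. Integrating over $t$ gives the claim.
\end{proof}

For $U\in\mathcal O$, define
\[
\B(U)=\{f\in C(S):\ UfU^*=\tilde f\text{ for some }\tilde f\in C(S)\}.
\]

\begin{proposition}\label{prop.rigid}
For every $U\in\mathcal O$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $U=\sum_ic_ig_i$ is a finite linear combination of elements of $\O(3)$.
\item[(b)] All functions in $\B(U)$ are invariant under the rotations about one common axis.
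\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{sec.rigid}. In case (a), take the $g_i$ distinct and the $c_i$ nonzero. Then, for bounded measurable $f$ and $\tilde f$,
\begin{equation}\label{eq.each}
UfU^*=\tilde f\quad\Longrightarrow\quad g_i\cdot f=\tilde f\ \text{ almost everywhere, for every }i.
\end{equation}
Indeed, outside a null set we have $\sum_ic_i(g_i\cdot f-\tilde f)(\omega)\,u(g_i^{-1}\omega)=0$ for all polynomials $u$, and the points $g_i^{-1}\omega$ are distinct. For the same reason, distinct elements of $\O(3)$ are linearly independent as operators.

We now prove the theorem. Suppose that $m_2(y)=m_2(x)$. The mass of $m_2(y)$ at $(0,0)$ is $y(\{0\})^2$, so $y$ has no mass at the origin. Let $U$ be given by Lemma~\ref{lem.kam}. Put $\tilde K=\supp y$, and consider the slices $K_r=\{\omega\in S:r\omega\in K\}$ and $\tilde K_r$.

Fix $r>0$, and let $\eta\in C^\infty(S)$ have support disjoint from $\tilde K_r$. By compactness, its support is disjoint from $\tilde K_{r'}$ for all $r'$ in an open interval $I\ni r$. Then~\eqref{eq.U} gives $\langle x_\varphi,U^*\eta\rangle=0$ for all $\varphi\in C_c(I)$. Since $x$ is radially resolved, $U^*\eta$ vanishes on $K_r$. These functions $\eta$ are dense in $L^2(S\setminus\tilde K_r)$, so
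\[
UL^2(K_r)\subset L^2(\tilde K_r).
\]
By Lemma~\ref{lem.support}, $|K_r|\le|\tilde K_r|$ for every $r$. Integration against $r^2dr$ proves part~(1).

Suppose next that $|\tilde K|=|K|$ and that $G(K)$ is finite. For almost every $r$ we have $|K_r|=|\tilde K_r|$. By Lemma~\ref{lem.support}, $U\one_{K_r}U^*=\one_{\tilde K_r}$ for these $r$, and $d_{K_r}\in\B(U)$ if also $|K_r|>0$. The closed set $K_r$ agrees with the zero set of $d_{K_r}$ up to a null set. So alternative (b) would make $\one_K$ invariant almost everywhere under the rotations about an axis. Its support $K$ would be invariant too, which is impossible since $G(K)$ is finite.

Hence $U=\sum_ic_ig_i$. By~\eqref{eq.each}, each $g_iK$ agrees with $\tilde K$ up to a null set. Solid sets that agree up to a null set are equal, so $g_1^{-1}g_i\in G(K)$ for all $i$. Thus $U=g_1a$ with $a\in\R[G(K)]$ and $a^*a=1$, and~\eqref{eq.U} gives $y=g_1\cdot a\cdot x$. Conversely, every such $a$ defines an element of $\mathcal O$, and $a\cdot x$ is supported in $K$. Together with Lemma~\ref{lem.kam} and part~(1), this proves part~(2).

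If $G(K)=\{1,g\}$ and $a=c_1+c_2g$, then $a^*a=1$ means $c_1^2+c_2^2=1$ and $c_1c_2=0$. So $a$ is $\pm1$ or $\pm g$, and $x$ is determined by sparsity. The same conclusion holds if $G(K)$ is trivial.

Otherwise $G(K)$ has a finite subgroup $H$ of order $k\ge3$, because an infinite closed subgroup of $\O(3)$ contains a circle. The element
\[
a=1-\frac2k\sum_{g\in H}g
\]
satisfies $a^*a=1$ and has $k$ nonzero coefficients. The signal $a\cdot x$ is supported in $K$ and has the same second moment as $x$. Suppose that $a\cdot x=\pm g\cdot x$ for some $g\in\O(3)$. For every polynomial $\eta$, the polynomial $(a\mp g)^*\eta$ is then orthogonal to all $x_\varphi$. It therefore vanishes on $\{\hat t:t\in K\setminus\{0\}\}$, which has positive area, and so it vanishes on $S$. This forces $a=\pm g$, a contradiction. Part~(3) follows. \qed

\subsection{Proof of Proposition~\ref{prop.rigid}}\label{sec.rigid}
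We first show that $\B(U)$ partitions the sphere into equidistant sets. Such partitions are studied in metric geometry under the name of submetries~\cite{KL}. They need not come from a group: the curves parallel to a tennis-ball seam made of four semicircles form one (compare~\cite{GM}). Steps 3--5 use the action of $U$ on polynomials to exclude such examples. We use standard facts about Lipschitz maps from~\cite{EG}.

\paragraph{Step 1: the fibers are equidistant}
The set $\B=\B(U)$ is a closed subalgebra of $C(S)$ containing the constants, and $f\mapsto\tilde f$ is an isometric isomorphism onto $\B(U^*)$. A \emph{fiber} is a maximal set on which all members of $\B$ are constant. By the Stone--Weierstrass theorem, $\B$ consists of all continuous functions that are constant on fibers. By Gelfand duality, there is a bijection $F\mapsto\tilde F$ from the fibers of $\B$ to those of $\B(U^*)$, with $f(F)=\tilde f(\tilde F)$.

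Let $F$ be a fiber. Since $\B$ is separable, it contains a function $f\ge0$ with zero set $F$. Then $\tilde f\ge0$ has zero set $\tilde F$. Conjugation by $U$ preserves spectral projections, so Lemma~\ref{lem.support}(2) applies to $\{f<\varepsilon\}$ and $\{\tilde f<\varepsilon\}$. Letting $\varepsilon\to0$ shows that $d(\cdot,F)$ belongs to $\B$ and corresponds to $d(\cdot,\tilde F)$. Hence, for any two fibers,
\begin{equation}\label{eq.equi}
d(z,F_2)=d(F_1,F_2)=d(\tilde F_1,\tilde F_2)=d(\tilde z,\tilde F_2)\qquad(z\in F_1,\ \tilde z\in\tilde F_1).
\end{equation}

Let $q_F(z)$ be the squared Euclidean distance from $z$ to the convex hull of $F$. This function has a Lipschitz gradient, and its zero set on $S$ is $F$. The distance from $z\in S$ to the hull is $\max_{u\in S}(z\cdot u-\max_{w\in F}w\cdot u)$. Maximizing over one fiber at a time gives
\[
\sqrt{q_F(z)}=\max_{F_2}\bigl(\cos d(F_1,F_2)-\cos d(F_2,F)\bigr)\qquad(z\in F_1).
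\]
So $q_F$ belongs to $\B$ and corresponds to $q_{\tilde F}$. Let $\Q$ be the linear span of the functions $q_F$. It separates the fibers.

For $f\in\Q$ and $z\in F_1$, the spherical gradient satisfies
\[
\|\nabla f(z)\|=\lim_{t\downarrow0}\frac1t\Bigl(\max_{d(F_1,F_2)\le t}f(F_2)-f(F_1)\Bigr),
\]
by~\eqref{eq.equi}. Polarization now shows that, for $f_1,f_2\in\Q$,
\begin{equation}\label{eq.gram}
\nabla f_1\cdot\nabla f_2\text{ is constant on each fiber }F,\text{ and equals the value of }\nabla\tilde f_1\cdot\nabla\tilde f_2\text{ on }\tilde F.
\end{equation}

\paragraph{Step 2: independent gradients give (a)}
Suppose that two functions of $\Q$ have independent gradients at a point of a fiber $F$. By~\eqref{eq.gram}, their gradients are independent on all of $F$, and those of the corresponding functions are independent on $\tilde F$. By the inverse function theorem, $F=\{e_1,\dots,e_k\}$ and $\tilde F$ are finite. Moreover, for small $\delta$, each cap of radius $\delta$ about a point of $F$ or $\tilde F$ meets every fiber of the respective algebra at most once. We also take $4\delta$ smaller than the distance between any two points of $F$, and between any two points of $\tilde F$.

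Let $D$ be the cap of radius $\delta$ about one point of $\tilde F$. For $z\in D$, let $F_z$ be the fiber with $z\in\tilde F_z$. By~\eqref{eq.equi}, $F_z$ consists of exactly one point $g_i(z)$ in the cap about each $e_i$, and
\[
d(g_i(z),g_i(w))=d(F_z,F_w)=d(\tilde F_z,\tilde F_w)=d(z,w)\qquad(z,w\in D).
\]
So each $g_i$ extends to an element of $\O(3)$.

If a smooth function $u$ vanishes on $F_z$, then
\[
\int_{d(\cdot,z)<\varepsilon}(Uu)^2\le\int_{d(\cdot,\tilde F_z)<\varepsilon}(Uu)^2=\int_{d(\cdot,F_z)<\varepsilon}u^2=O(\varepsilon^4),
\]
and hence $Uu(z)=0$. Choose smooth functions $\chi_i$ equal to $1$ on the cap about $e_i$ and to $0$ on the other caps, and put $c_i=U\chi_i$. It follows that, for all smooth $u$,
\begin{equation}\label{eq.local}
Uu(z)=\sum_ic_i(z)\,u(g_iz)\qquad(z\in D).
\end{equation}
Apply $U\Delta=\Delta U$ to $u=\chi_i\cdot(v\circ g_i^{-1})$, with $v$ smooth. This gives $c_i\Delta v=\Delta(c_iv)$ on $D$. Taking $v=1$ and then $v=c_i$ shows that $c_i$ is constant on $D$. With these constants, both sides of~\eqref{eq.local} are polynomials whenever $u$ is, so they agree on all of $S$. This proves (a).

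\paragraph{Step 3: new functions in $\B$}
From now on, assume that the gradients of any two functions of $\Q$ are everywhere parallel. We may also assume that $\B$ contains a nonconstant function, since otherwise (b) holds.

If $f\in\Q$ and $\nabla f(z)\neq0$, then every function of $\Q$ is constant along the level arc of $f$ through $z$. That arc therefore lies in a single fiber. Fix such $f$ and $z$, and let $F$ be the fiber of $z$. By~\eqref{eq.gram}, $\nabla f\ne0$ on $F$, so $F$ coincides locally with a level set of $f$. Thus $F$ is a finite union of disjoint closed $C^{1,1}$ curves. The same is true of $\tilde F$.

Parametrize $F$ by arc length as $\gamma(s)$. Put $\tau=\gamma'$ and $\nu=\nabla f/\|\nabla f\|$ along $F$. These functions are Lipschitz, and almost everywhere
\[
\nu'=\kappa\tau,\qquad\tau'=-\gamma-\kappa\nu
\]
for a bounded function $\kappa$. The Lipschitz map
\[
\Lambda(s,t)=\gamma(s)\cos t+\nu(s)\sin t,\qquad t\in\R/2\pi\mathbb Z,
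\]
has Jacobian $|J|$, where $J=\cos t+\kappa(s)\sin t$. Define $\tilde\Lambda$ and $\tilde J$ in the same way from $\tilde F$ and $\tilde f$.

A compact $C^{1,1}$ curve has positive reach~\cite{Fed}. So for small $t_0$, the map $\Lambda$ parametrizes the $t_0$-neighborhood of $F$ bijectively by $|t|<t_0$, with $J>0$. There $|t|=d(\cdot,F)$, and $t$ has the sign of $f-f(F)$. Every function in $C_c(-t_0,t_0)$ of the coordinate $t$ therefore belongs to $\B$, and corresponds to the same function of the coordinate $t$ about $\tilde F$. Consequently, for every polynomial $u$ and $|t|<t_0$,
\begin{equation}\label{eq.trig}
\int_Fu(\Lambda(s,t))^2J(s,t)\,ds=\int_{\tilde F}(Uu)(\tilde\Lambda(s,t))^2\tilde J(s,t)\,ds .
\end{equation}
Since $Uu$ is a polynomial, both sides are trigonometric polynomials in $t$. Hence~\eqref{eq.trig} holds for \emph{all} $t$, including the values at which the parallel curves cross themselves.

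For $z\in S$, let $H_z(s)=z\cdot\gamma(s)$. The solutions of $\Lambda(s,t)=z$ correspond bijectively to the critical points of $H_z$, and $H_z(s)=\cos t$ at each of them. By the area formula, for almost every $z$ there are finitely many solutions, and at each one $\tau$ and $\nu$ are differentiable and $J\neq0$. There $H_z''=-J$. So each critical point $s_i$ is a strict local maximum or minimum, according as $\epsilon_i=\sgn J$ is $1$ or $-1$. For $\Psi\in C^\infty(\R)$, summing over the arcs on which $H_z$ is monotone gives
\begin{equation}\label{eq.E}
\sum_i\epsilon_i\Psi(H_z(s_i))=E_\Psi(z),\qquad\text{where}\quad E_\Psi(z)=\frac12\int_F\Psi'(z\cdot\gamma)\,|z\cdot\tau|\,ds .
\end{equation}
The function $E_\Psi$ is defined and locally Lipschitz on all of $\R^3$.

Multiply~\eqref{eq.trig} by $\Psi(\cos t)$ and integrate over $t$. The area formula yields
\[
\int_Su^2E_\Psi=\int_S(Uu)^2\tilde E_\Psi,
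\]
where $\tilde E_\Psi$ is the continuous function defined in the same way from $\tilde F$. Thus $UE_\Psi U^*=\tilde E_\Psi$, and $E_\Psi\in\B$.

\paragraph{Step 4: the critical tangents are parallel}
We claim that
\begin{equation}\label{eq.parallel}
\text{for almost every }z\in S,\text{ all vectors }\tau(s)\text{ orthogonal to }z\text{ are parallel.}
\end{equation}
Take $z$ as in~\eqref{eq.E}, with $\pm z\notin F$. We may assume that the critical values $H_z(s_i)$ are distinct. To see this, note that each of them is the maximum or minimum of $H_z$ over an arc from a fixed countable family. Such an extremum is a homogeneous Lipschitz function of $z\in\R^3$. Its gradient, where it exists, is the extremal point $\gamma(s_i)$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So equal critical values at distinct points occur only for a null set of $z$.

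Next, the spherical gradient of $q_F$ at $z$ is nonzero. Otherwise the point of the convex hull of $F$ nearest to $z$ would be $\lambda z$ with $\lambda<1$. It would maximize the inner product with $z$ over the hull. This maximizer is unique and lies in $F$, because $H_z$ has a unique global maximum. We would get $-z\in F$, which was excluded.

By the first paragraph of Step 3, the fiber of $z$ contains a $C^1$ arc through $z$. Let $v$ be its unit tangent at $z$. Since $E_\Psi$ is Lipschitz and constant on this arc, its derivative in the direction $v$ vanishes. As $H_z'\neq0$ almost everywhere, we may differentiate under the integral sign:
\[
0=\frac12\int_F\sgn(H_z')\,\frac{d}{ds}\bigl[\Psi'(H_z)\,v\cdot\gamma\bigr]\,ds=\sum_i\epsilon_i\Psi'(H_z(s_i))\;v\cdot\gamma(s_i).
\]
The function $\Psi$ is arbitrary and the critical values are distinct, so $v\cdot\gamma(s_i)=0$ for every $i$. Now $v$ and $\tau(s_i)$ are both orthogonal to the independent vectors $z$ and $\gamma(s_i)$. Hence $\tau(s_i)=\pm v$, which proves~\eqref{eq.parallel}.

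\paragraph{Step 5: the fibers are unions of coaxial circles}
The function $\tau$ is not constant on any interval, since $\tau'\cdot\gamma=-1$. Let $\tau(s_1)$ and $\tau(s_2)$ be independent. Choose short arcs $A_1\ni s_1$ and $A_2\ni s_2$ such that no vector of $\tau(A_1)$ is parallel to a vector of $\tau(A_2)$, and neither set contains an antipodal pair.

For $j=1,2$, take any two distinct vectors of $\tau(A_j)$. They span a plane $L_j$. Suppose that $L_1\neq L_2$. On the open segment joining the $j$th pair, choose a point $a_j$ outside the other plane. The plane spanned by $a_1$ and $a_2$ strictly separates each pair. So for all $z$ close to its normal, $z\cdot\tau$ has a zero in $A_1$ and a zero in $A_2$. This contradicts~\eqref{eq.parallel}.

Therefore $\tau(A_1)$ and $\tau(A_2)$ span the same plane. In particular, near every parameter $\tau$ spans a plane, and this plane is locally constant. Any two parameters can be given independent tangents by moving one of them slightly. Hence $\tau$ takes all its values in a single plane $e^\perp$, and $F$ is a union of circles about the axis $\R e$.

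It follows that $q_F$ is invariant under the rotations about this axis. By Step 4, its gradient is nonzero almost everywhere. Every function of $\Q$ has gradient parallel to $\nabla q_F$, and so it is invariant too. Since $\Q$ separates the fibers, (b) holds. \qed

\begin{remark}
The proof of Theorem~\ref{thm.main}(1) works for $\O(n)$ in every dimension $n\ge2$. Part~(3) does not extend to every dimension. Consider the octonionic Hopf fibration $S^{15}\to S^8$. Its fibers are the unit spheres in the fixed spaces of symmetric involutions $Q_v$, which depend linearly on $v\in S^8$ and generate all real $16\times16$ matrices; see~\cite{Rad}. Let $K$ consist of the points $r\omega$, $1\le r\le2$, with $\omega$ in one of nine thin tubes of distinct radii about the fibers over a basis of $\R^9$. A symmetry of $K$ commutes with every $Q_v$, so $G(K)=\{\pm1\}$. However, averaging over the totally geodesic fibers is a projection $P$ that commutes with $\Delta$. The operator $1-2P$ gives an additional solution supported in $K$.
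\end{remark}

\subsection{Proof of Theorem~\ref{thm.generic}}\label{sec.generic}
We compare the probability that one test function is almost orthogonal to $N$ shells with the number of essentially different test functions. Constants $C$ and $c$ do not depend on $N$.

The Cameron--Martin space of $\Phi$ is the Sobolev space $H^\alpha(\R^3)$. Denote its Cameron--Martin norm by $\|\cdot\|_H$.

\begin{lemma}\label{lem.small}
Let $\phi_1,\dots,\phi_N\in C_c^\infty(\R^3)$ be linearly independent, and let $\mathcal E$ be a measurable set of sample paths. Suppose that $\max_j|\xi_j|\le\delta$ whenever two members of $\mathcal E$ differ by $\sum_j\xi_j\phi_j$. Then $\mathbb P(\Phi\in\mathcal E)\le\prod_j\delta\|\phi_j\|_H$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Gram matrix of the $\phi_j$ in the Cameron--Martin space. We can write $\Phi=\Phi_0+\sum_j\xi_j\phi_j$, where $\xi$ is Gaussian with covariance $\Gamma^{-1}$ and is independent of $\Phi_0$; see~\cite{Bog}. By Hadamard's inequality, the density of $\xi$ is at most $\prod_j\|\phi_j\|_H$. Given $\Phi_0$, the event confines $\xi$ to a cube of side $\delta$.
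\end{proof}

Put $b=3\alpha+18$ and $m=2b+1$. By a theorem of Kolmogorov and Tikhomirov~\cite{KT}, the unit ball of $C^m(S)$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-2/m})$ elements. Fix such a net $\mathcal N_N$ for $\varepsilon=N^{-b}$. For large $N$, it has at most $e^N$ elements.

Let $B$ be an open ball with rational center and radius that meets $K$, and whose concentric double $2B$ has positive distance from the origin. Then $|K\cap B|>0$. The distribution of $\|z\|$ on $K\cap B$ has bounded density. Cut its range into $3N$ consecutive intervals of equal mass. Each has length at least $c/N$.

Choose smooth functions $\varphi_j$ with values in $[0,1]$, equal to $1$ on the middle interval of the $j$th triple and supported in the interior of that triple. Their supports are disjoint, and we can arrange that their derivatives of order $i\le\alpha$ are $O(N^i)$. Fix $\beta\in C_c^\infty(2B)$ with $\beta\ge0$ and $\beta=1$ on $B$, and put
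\[
\phi_j(z)=\beta(z)\varphi_j(\|z\|).
\]
Then $\|\phi_j\|_H\le CN^\alpha$.

For each $h\in\mathcal N_N$ with $h(\hat z)\ge1/N$ on $2B$, consider the event
\[
|\langle x_{\varphi_j},h\rangle|\le N^{1-b}\qquad(j=1,\dots,N).
\]
Adding $\sum_i\xi_i\phi_i$ to $\Phi$ changes $\langle x_{\varphi_j},h\rangle$ by $\xi_j$ times
\[
\int_K\beta(z)\,\varphi_j(\|z\|)^2\,h(\hat z)\,dz\ge\frac{|K\cap B|}{3N^2}.
\]
So Lemma~\ref{lem.small} applies with $\delta=CN^{3-b}$. The probability that the event occurs for some $h$ is at most $(CN^{\alpha+3-b})^N$, which is summable. By the Borel--Cantelli lemma, almost surely, for each of the countably many balls $B$, none of the events occurs once $N$ is large.

Fix such a sample, and suppose that $x$ is not radially resolved at some $t\in K\setminus\{0\}$. Let $I$ and $h_0$ witness this. After scaling, $h_0$ lies in the unit ball of $C^m(S)$ and $h_0(\hat t)>0$. Choose $B\ni t$ so small that, on $2B$, we have $\|z\|\in I$ and $h_0(\hat z)\ge c>0$. For large $N$, an element $h\in\mathcal N_N$ within $N^{-b}$ of $h_0$ satisfies $h(\hat z)\ge1/N$ on $2B$, and
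\[
|\langle x_{\varphi_j},h\rangle|=|\langle x_{\varphi_j},h-h_0\rangle|\le N^{-b}\|x\|_{L^1}\le N^{1-b}.
\]
This is a contradiction. Hence $x$ is radially resolved at every point of $K\setminus\{0\}$. A signal cannot be radially resolved at a point outside its support, so $\supp x=K$. \qed

\subsection{Proof of Corollary~\ref{cor.cryo}}
The set $\mathcal X=\mathcal X(|K|,R)$ is weakly compact. Indeed, suppose that $y_i\to y$ weakly. A point at distance less than $t$ from $\supp y$ is at distance less than $t$ from $\supp y_i$ for all large $i$. So the volume bounds pass to the limit by Fatou's lemma. Every member of $\mathcal X$ has a support of volume at most $|K|$.

Choose $e_1,e_2,\ldots\in C_c(\R^2)$ with dense span in $C_0(\R^2)$ and with $\|e_k\|_2,\|e_k\|_\infty\le2^{-k}$. Put
\[
M(y)_{kl}=\int_{\SO(3)}\langle\Pi(g\cdot y),e_k\rangle\langle\Pi(g\cdot y),e_l\rangle\,dg .
\]
Then $M\colon\mathcal X\to\ell^2$ is continuous. The average may equally be taken over $\O(3)$, because $\Pi$ is unchanged by reflection in the horizontal plane. By the Fourier slice theorem, $M(y)$ determines the Fourier transform of $m_2(y)$ at pairs of horizontal frequencies. Every pair of frequencies can be rotated into the horizontal plane, so $M(y)$ determines $m_2(y)$.

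By Theorem~\ref{thm.main} and compactness, for each $\varepsilon>0$ there is $\delta>0$ such that every $y\in\mathcal X$ with $\|M(y)-M(x)\|<\delta$ lies within $\varepsilon$ of the equivalence class of $x$. The statistic
\[
\widehat M_{kl}=\frac1N\sum_{i=1}^N\langle Y_i,e_k\rangle\langle Y_i,e_l\rangle-\sigma^2\langle e_k,e_l\rangle
\]
has mean $M(x)_{kl}$ and variance at most $C4^{-k-l}\sigma^4/N$. Let $\widehat x$ be a measurably chosen minimizer of $\|M(y)-\widehat M\|$ over $\mathcal X$. Then $\|M(\widehat x)-M(x)\|\le2\|\widehat M-M(x)\|$. So the error exceeds $\varepsilon$ with probability at most $C\sigma^4/(N\delta^2)$. \qed

\section{The beltway problem for binary signals}\label{sec.binary}

The direct analog of the classical beltway problem is to recover a set $K$ from $m_2(\one_K)$. With translations in place of rotations, this is Matheron's covariogram problem~\cite{AB}. Not every set can be recovered. If two binary $\delta$-functions have the same second moment, as in~\cite[Section 5]{BEM}, then so do their convolutions with the indicator function of a small ball.

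Theorem~\ref{thm.generic} does not apply here, since the values of the signal are fixed. We show that a generic boundary serves the same purpose. Fix any $\psi_0\in C^2(S)$, and put
\[
\psi=\psi_0+\Phi|_S,\qquad\rho=e^\psi,\qquad K=\{r\omega:\omega\in S,\ 0\le r\le\rho(\omega)\}.
\]

\begin{theorem}\label{thm.binary}
Almost surely, every compactly supported integrable function $y$ with $m_2(y)=m_2(\one_K)$ and $|\{y\neq0\}|\le|K|$ is equivalent to $\one_K$. In particular, $K$ is determined by its autocorrelation among all bounded measurable sets, up to orthogonal transformations and null sets.
\end{theorem}

\subsection{Level sets of a random function}

\begin{proposition}\label{prop.level}
Almost surely, the following holds for every open interval $I$ and every $h\in C^\infty(S)$. If $\int_Sh\,\vartheta(\psi)=0$ for all $\vartheta\in C_c(I)$, then $h$ vanishes on $\{\psi\in I\}$.
\end{proposition}

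\begin{proof}
We keep the notation of Section~\ref{sec.generic}. Let $Z_N$ be an $N^{-3}$-dense subset of $S$ with at most $CN^6$ points. Fix a smooth function $\beta\ge0$ supported in the unit ball of $\R^3$, with $\beta(0)>0$.

Choose points $z_1,\dots,z_N\in Z_N$, and levels $r_1,\dots,r_N\in N^{-3}\mathbb Z\cap[-N,N]$ that differ pairwise by more than $4N^{-2}$. Put $\phi_j(z)=\beta(N^3(z-z_j))$, so that $\|\phi_j\|_H\le CN^{3\alpha}$. Fix continuous functions $\vartheta_j$ with $|\vartheta_j|\le N^{-2}$, such that $\vartheta_j(r)=r-r_j$ for $|r-r_j|\le N^{-2}$ and $\vartheta_j(r)=0$ for $|r-r_j|\ge2N^{-2}$. Finally, choose $h\in\mathcal N_N$ with $h\ge1/N$ on each $S\cap\supp\phi_j$. Consider the event that, for all $j$,
\[
|\psi-r_j|\le N^{-2}\ \text{ on }S\cap\supp\phi_j,\qquad\Bigl|\int_Sh\,\vartheta_j(\psi)\Bigr|\le N^{-b}.
\]
This event is empty unless the sets $S\cap\supp\phi_j$ are disjoint. If it holds for both $\psi$ and $\psi+\sum_i\xi_i\phi_i$, then the first condition gives
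\[
\vartheta_j\Bigl(\psi+\sum_i\xi_i\phi_i\Bigr)-\vartheta_j(\psi)=\xi_j\phi_j\qquad\text{on }S.
\]
Since $\int_Sh\phi_j\ge cN^{-7}$, the second condition gives $|\xi_j|\le CN^{7-b}$. There are at most $(CN^{10})^N$ choices of the data. By Lemma~\ref{lem.small}, the probability that any of the events occurs is at most $(CN^{3\alpha+17-b})^N=(C/N)^N$. So, almost surely, none occurs for large $N$. Also, almost surely, $\psi$ is Lipschitz and is not constant on any open set.

Fix such a sample, and suppose that the statement fails for $I$ and $h_0$. After scaling, $h_0$ lies in the unit ball of $C^m(S)$ and is positive on a closed cap $D$ with $\psi(D)\subset I$. The image under $\psi$ of a smaller concentric cap contains an interval. For large $N$, we can therefore find $N$ points of the smaller cap at which the values of $\psi$ differ pairwise by more than $5N^{-2}$. Round these points to $Z_N$, their values to $N^{-3}\mathbb Z$, and $h_0$ to $\mathcal N_N$. Then $|\psi-r_j|=O(N^{-3})$ on $S\cap\supp\phi_j$, and $\vartheta_j\in C_c(I)$. So the corresponding event occurs for all large $N$, a contradiction.
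\end{proof}

\subsection{Proof of Theorem~\ref{thm.binary}}
Let $U$ be given by Lemma~\ref{lem.kam}. Replacing $y$ by $-y$ if necessary, assume that $U1=1$. By~\eqref{eq.U}, the slice $y_r(\omega)=y(r\omega)$ equals $U\one_{K_r}$ for almost every $r$. Hence
\begin{equation}\label{eq.binary}
\int_Sy_r=\int_Sy_r^2=|K_r| .
\end{equation}
By the Cauchy--Schwarz inequality, $|\{y_r\ne0\}|\ge|K_r|$, with equality only if $y_r$ is an indicator function. The hypothesis on $y$ thus gives $y_r=\one_{\tilde K_r}$ for almost every $r$. Note that, by~\eqref{eq.binary}, every binary $y$ with the given second moment satisfies this hypothesis.

For almost all $r<r'$, we have $\langle y_r,y_{r'}\rangle=|K_{r'}|=|\tilde K_{r'}|$. So the sets $\tilde K_r$ decrease with $r$, up to null sets. Put $\tilde\rho=\int_0^\infty y_r\,dr=U\rho$. Then $\tilde\rho\ge r$ almost everywhere on $\tilde K_r$, and $\tilde\rho\le r$ almost everywhere outside it. Hence, for almost every $r$, the level sets $\{\rho=r\}$ and $\{\tilde\rho=r\}$ are null and
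\begin{equation}\label{eq.levels}
U\bigl(\one_{\{\rho>r\}}\bigr)=\one_{\{\tilde\rho>r\}}.
\end{equation}
Call such values of $r$ regular. Integration over $r$ and uniform approximation give $U(\vartheta(\rho))=\vartheta(\tilde\rho)$ for all $\vartheta\in C_c(0,\infty)$. The function $\tilde\rho$ is continuous, because $U$ preserves the Sobolev space $H^2(S)\subset C(S)$.

Let $I$ be a bounded open interval with regular endpoints. If $\eta$ is smooth and supported in the open set $\{\tilde\rho\notin\bar I\}$, then $U^*\eta$ is orthogonal to $\vartheta(\rho)$ for every $\vartheta\in C_c(I)$. By Proposition~\ref{prop.level}, it vanishes on $\{\rho\in I\}$. Therefore
\[
UL^2(\{\rho\in I\})\subset L^2(\{\tilde\rho\in I\}).
\]
The two sets have equal area by~\eqref{eq.levels}. By Lemma~\ref{lem.support}(1), $U$ conjugates their indicator functions. Approximation by step functions shows that $U$ conjugates multiplication by $\rho$ to multiplication by $\tilde\rho$. Thus $\rho\in\B(U)$.

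The function $\rho$ is not invariant under the rotations about any axis. If it were, a nonzero linear function vanishing on that axis would be orthogonal to all functions of $\rho$, contrary to Proposition~\ref{prop.level}. So alternative (a) of Proposition~\ref{prop.rigid} holds. By~\eqref{eq.each}, $\tilde\rho=g\cdot\rho$ for some $g\in\O(3)$, and hence $y=\one_{gK}$. \qed

\subsection{Convex bodies}
Goodey, Schneider and Weil~\cite{GSW} showed that most convex bodies, in the sense of Baire category, are determined by their covariogram. The same is true over $\O(3)$.

\begin{corollary}
Consider the convex bodies in $\R^3$ that contain the origin in their interior, with the Hausdorff metric. Those determined by their autocorrelation, among all signals $y$ with $0\le y\le1$, form a dense $G_\delta$ set.
\end{corollary}

\begin{proof}
Let $\mathcal C_j$ be the set of bodies $K$ for which there is a signal $y$ with $0\le y\le1$ and $m_2(y)=m_2(\one_K)$, at bounded-Lipschitz distance at least $1/j$ from the orbit of $\one_K$. Such a signal is supported in every ball about the origin that contains $K$. So $\mathcal C_j$ is closed, by weak compactness and the weak continuity of $m_2$. The determined bodies form the complement of $\bigcup_j\mathcal C_j$.

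By~\eqref{eq.binary}, every such $y$ is binary. Let $e^{\psi_0}$ be the radial function of a smooth body of positive curvature. Almost surely, Theorem~\ref{thm.binary} applies to $\psi_0+\Phi/k$ for every positive integer $k$. The resulting bodies converge to the given one and are convex for large $k$. Since smooth bodies of positive curvature are dense, so are the determined bodies.
\end{proof}

\end{document}
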